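# Implicit Regularization Beats Every Convex Regularizer for Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benign overfitting is usually explained in two steps: training selects the interpolator that minimizes some norm or convex potential, and that interpolator generalizes. We show that in sparse linear regression, gradient flow can do better than any explanation of this form allows. We add one trainable scalar, a gate on the skip connection, to the model of Zhou and Ge (2023). For an $s$-sparse target in $\mathbb R^d$ with detectable entries of comparable size, and $s\log d\lesssim n\lesssim d$ samples, gradient flow converges to an interpolator with squared error $O(\sigma^2s/n+\sigma^2n/d)$. This is the optimal order even for an interpolator that is told the support, and it requires no tuning to $s$, $n$ or $\sigma$. In contrast, we prove that every convex regularizer incurs squared error $\Omega(\sigma^2s\log(d/s)/n)$ on most supports, whether it is used for interpolation or as a penalty. In particular, there are regimes where gradient flow overfits benignly and all convex regularizers are inconsistent.

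## 1 Introduction

Overparametrized models can fit noisy labels exactly and still predict well. This is called *benign overfitting*, and it is best understood for linear regression (Bartlett et al., 2020), where
$$y=\beta^{*\top}x+\xi .$$

The standard explanation is *implicit regularization*. One finds a convex function $R$ such that training converges to the interpolator with the smallest $R$, and then studies that interpolator. Training $\beta$ directly gives the $\ell_2$ norm. Training $w^{\odot2}-u^{\odot2}$ from small initialization gives the $\ell_1$ norm (Woodworth et al., 2020).

For sparse $\beta^*$, both norms give far from optimal error. Zhou and Ge (2023) therefore proposed the parametrization $v+\lambda(w^{\odot2}-u^{\odot2})$, in which the second-order term learns the signal and the skip connection $v$ memorizes the noise. For Gaussian data with $\widetilde\Omega(s^4)\le n\le\widetilde O(\sqrt d)$, and $\lambda$ tuned to the noise level, they obtained squared error $O(\sigma^2s\log^5(d)/n)$. They presented this as implicit regularization that goes beyond norm minimization. However, gradient flow on their model still minimizes a convex function (see Section 4). This leaves a basic question open: *can implicit regularization in sparse regression achieve something that no convex regularizer can?*

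### 1.1 Our Result and Technique

The answer is yes, and one extra parameter suffices.

**Theorem 1 (Informal).** *Let $\beta^*$ be $s$-sparse with nonzero entries of constant size, let $\sigma=O(1)$, and let $s\log d\lesssim n\lesssim d$. Parametrize*
$$\beta=\mu\,a\,v+w^{\odot2}-u^{\odot2},$$
*where $a$ is a trainable scalar and $\mu$ depends only on $d$. Gradient flow from small initialization converges to an interpolator with*
$$\|\beta-\beta^*\|_2^2=O\Big(\frac{\sigma^2s}{n}+\frac{\sigma^2n}{d}\Big).$$
*On most supports, every convex regularizer has squared error $\Omega(\sigma^2s\log(d/s)/n)$.*

The formal statements are Theorems 3 and 4. When $n$ is a large constant multiple of $s\log d$ and $d=n^2$, the first error tends to zero and the second does not. For larger $d$ their ratio can be of order $n$ (Corollary 5).

The gate $a$ acts as a stopping rule. It grows exponentially, at a rate proportional to the size of the residual. It opens after the second-order term has reached the least squares fit on the true support, and before that term starts to fit the noise. To control the nonconvex dynamics that follow, we show that the norm of the residual plus the norm of the skip connection's output is almost nonincreasing.

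The lower bound is a counting argument. Using only the convexity of sublevel sets, we show that a regularizer can have error $\varepsilon$ on at most $\exp(O(1+n\varepsilon^2/\sigma^2))$ well-separated targets.

### 1.2 Related Works

**Min-norm interpolators.** With isotropic Gaussian data, the min-$\ell_1$-norm interpolator has squared error of order $\sigma^2/\log(d/n)$ (Wang et al., 2022), and suitable $\ell_p$ norms give polynomial rates (Donhauser et al., 2022). General norms are studied by Kur and Pathak (2026) and Barzilai and Shamir (2026). Theorem 4 limits all norms at once. It also applies to the Bregman divergences minimized by commuting parametrizations (Li et al., 2022).

**Hybrid model.** Muthukumar et al. (2020) first estimate the signal and then interpolate the residual with minimum $\ell_2$ norm. Nonconvex estimators can remove the logarithm for strong signals (Fan and Li, 2001; Ndaoud, 2019), so an explicit two-step procedure can reach our rate. Zhou and Ge (2023) is the closest work to ours. The two-branch architecture and the two-stage view of training are theirs. Scalar gates on branches are used in practice (Bachlechner et al., 2021), and Azulay et al. (2021) analyzed the product $av$ on its own.

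**Early stopping.** Suitably stopped, the second-order term alone has dimension-free error on strong signals (Vaskevicius et al., 2019; Zhao et al., 2022). So does the inverse scale space flow of Osher et al. (2016), from whom we take the idea of comparing with a flow restricted to the true support. These estimators do not interpolate.

**Beyond norm-minimization.** Razin and Cohen (2020), Li et al. (2021) and Vardi and Shamir (2021) give examples where training is not described by norm minimization. Sekhari et al. (2021) separate SGD from regularized risk minimization on specially constructed convex problems. In linear regression, Bellec (2018) quantifies the bias of the Lasso and related estimators, and Celentano and Montanari (2022) prove a barrier for symmetric convex penalties when $n$ and $d$ are proportional. Our lower bound is non-asymptotic, needs no symmetry, and covers interpolation.

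## 2 Preliminary

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\odot$ for the entrywise product, and $\hat r=r/\|r\|$ for directions. The $j$-th column of a matrix $A$ is $A_j$, and $A_S$ is the submatrix with columns in $S$. The symbols $C,c$ are absolute constants that may change between lines. We fix two further absolute constants: first a large $M$, and then $C_0$, large in terms of $M$. The constants $C,c$ depend on neither, while $O(\cdot)$ and $\Omega(\cdot)$ may depend on both.

**Target function and data.** We observe $y=X\beta^*+\xi$. The matrix $X\in\mathbb R^{n\times d}$ has independent $N(0,1)$ entries, and $\xi\sim N(0,\sigma^2I)$ is independent of $X$, with $\sigma>0$. The target has support $S$ of size $s\ge1$. The excess test loss of $\beta$ is $\|\beta-\beta^*\|^2$. Put
$$B_\xi=\sigma\sqrt{\log(d)/n},\qquad \mathcal W=\{j\in S:|\beta_j^*|\le1000MB_\xi\}.$$
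Entries in $\mathcal W$ are called *weak*: up to a constant, they are below the detection threshold. Let $\Lambda$ be the number of distinct values of $\lfloor\log_2\max(|\beta_j^*|,B_\xi)\rfloor$ over $j\in S$. If the nonzero entries have comparable size, then $\Lambda=O(1)$.

The *oracle estimator* $b$ is the least squares fit among vectors supported on $S$. With $A=X/\sqrt n$, write
$$y/\sqrt n=Ab+\bar\sigma e,\qquad \|e\|=1,\quad A_S^\top e=0,\quad\bar\sigma>0 .$$

**Learner model, loss and algorithm.** The parameters are $a\in\mathbb R$ and $v,w,u\in\mathbb R^d$, and
$$\beta=h+\theta,\qquad h=\mu av,\qquad\theta=w^{\odot2}-u^{\odot2},\qquad\mu=M\sqrt{\log(d)/d}. \tag{1}$$
The loss is $L=\frac12\|r\|^2$, where $r=y/\sqrt n-A\beta$. Gradient flow is
$$\dot w=2(A^\top r)\odot w,\quad\dot u=-2(A^\top r)\odot u,\quad\dot v=\mu aA^\top r,\quad\dot a=\mu\langle v,A^\top r\rangle. \tag{2}$$
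It starts from $w=u=\alpha\mathbf 1$, $a=\alpha$, $v=0$. We abbreviate
$$\ell=\log(1/\alpha),\qquad\gamma=\mu\sqrt{d/n}=M\sqrt{\log(d)/n},\qquad\rho=\gamma\bar\sigma .$$

**Assumption 1.** $C_0s\Lambda\log d\le n\le d/C_0$, and $0<\alpha\le D^{-C_0}$, where $D=d(\sigma+\sigma^{-1}+\|\beta^*\|)$.

**Properties of the input data.** The following standard facts are checked in Appendix A.

**Lemma 2.** *Under Assumption 1, for $1\le\tau\le\log d$, the following hold with probability at least $1-Ce^{-\tau}$.*

- **(P1)** $\|\frac nd AA^\top-I\|\le\epsilon:=C\sqrt{n/d}$.
- **(P2)** $\frac12\|x\|^2\le\|Ax\|^2\le2\|x\|^2$ *for all $m$-sparse $x$, where* $m=\lfloor cn/\log d\rfloor\ge2s$.
- **(P3)** $\|A_S^\top A_S-I\|\le\delta:=C\sqrt{(s+\tau)/n}$.
- **(P4)** $\sigma/2\le\bar\sigma\le2\sigma$, $\ \|b-\beta^*\|\le C\sigma\sqrt{(s+\tau)/n}$, *and* $\|b-\beta^*\|_\infty\le CB_\xi$.
- **(P5)** $\|A^\top e\|_\infty\le3\gamma/M$.

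## 3 Main Result

The first theorem says that gradient flow finds the oracle estimator, up to the unavoidable cost of interpolation.

**Theorem 3 (Gradient flow).** *Under Assumption 1, for $1\le\tau\le\log d$, the following holds with probability at least $1-Ce^{-\tau}$. The flow (2) converges to an interpolator $\beta^\infty$, and for $\varepsilon\in(0,1)$ it has $L\le\varepsilon$ after time $O(\log(1/\alpha\varepsilon)/B_\xi)$. Moreover,*
$$\|\beta^\infty-b\|=O\left(\|b_{\mathcal W}\|+\sigma\sqrt{\frac nd}+\sigma\sqrt{\frac{s+\tau}n}\Big(\sqrt{\frac{s\log d}{n}}+\frac1{\sqrt{\log d}}\Big)\right), \tag{3}$$
*and hence*
$$\|\beta^\infty-\beta^*\|^2=O\Big(\frac{\sigma^2(s+\tau)}n+\frac{\sigma^2n}d+\|\beta^*_{\mathcal W}\|^2\Big). \tag{4}$$

The first term in (4) is the parametric error with known support. Every interpolator pays the second, because $\|\beta-\beta^*\|\ge\|\xi\|/\|X\|$. The third vanishes when no entry is weak, and is always $O(\sigma^2s\log(d)/n)$. Gradient descent has the same guarantee for all sufficiently small step sizes (Appendix E), although we do not quantify the step size.

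By a *convex regularizer* we mean a lower semicontinuous convex function $R:\mathbb R^d\to(-\infty,\infty]$ that is chosen before the data are drawn. It defines two sets of estimators:
$$\mathcal I_R=\arg\min_{X\beta=y}R(\beta),\qquad\mathcal P_R=\arg\min_\beta\ \|X\beta-y\|^2+R(\beta).$$
The *error* of either set is the supremum of $\|\beta-\beta^*\|$ over the set, and is infinite if the set is empty. Ties must count against $R$, since otherwise $R\equiv0$ would explain every interpolator.

**Theorem 4 (Convex regularizers).** *Let $n<d$ and $s\le d/C_0$. Let $\beta^*=\beta_0\mathbf 1_S$, where $\beta_0>0$ and $S$ is a uniformly random set of size $s$. Let $R$ be any convex regularizer, possibly depending on $n,d,s,\sigma,\beta_0$. With probability at least $1-4(s/d)^{cs}-e^{-cn}$, both $\mathcal I_R$ and $\mathcal P_R$ have squared error at least*
$$c\min\Big\{\frac{\sigma^2s\log(d/s)}n,\ \|\beta^*\|^2\Big\}.$$

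The term $e^{-cn}$ comes from an event that does not involve $R$. By a union bound, choosing the best of $(d/s)^{cs/2}$ regularizers in hindsight does not help either.

Theorem 4 also applies to model (1) itself. The smallest squared parameter norm that represents $\beta$ is $\min_{\theta+h=\beta}\|\theta\|_1+(2/\mu)\|h\|$, which is convex. So the lower bound holds for the network's minimum-norm interpolator, and for its global minimizers under any fixed weight decay.

**Corollary 5 (Separation).** *Let $\sigma=\beta_0=1$, let $\alpha$ satisfy Assumption 1, and let $n\to\infty$. The following hold in probability.*

1. *If $s\log d=o(n)$ and $n^2=o(sd)$, then $\|\beta^\infty-b\|^2=o(s/n)$. Every convex regularizer has squared error $\Omega(s\log(d/s)/n)$.*
2. *If $d=n^2$ and $s=\lfloor n/(C_0\log d)\rfloor$, then $\|\beta^\infty-\beta^*\|^2=O(1/\log n)$. Every convex regularizer has error $\Omega(1)$.*
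3. *If $s=1$ and $d=\lfloor e^{n/C_0}\rfloor$, then $\|\beta^\infty-\beta^*\|^2=O(1/n)$. Every convex regularizer has error $\Omega(1)$.*

## 4 Intuitions for the Training Dynamics

**Two integrals of the residual.** Let $\nu(t)=\int_0^tr$ and $z=A^\top\nu$. Integrating (2) gives
$$\theta=\varphi(z),\quad\varphi(x)=2\alpha^2\sinh(4x),\qquad v=\mu A^\top\!\int_0^tar,\qquad a=\sqrt{\alpha^2+\|v\|^2}. \tag{5}$$
A coordinate with $|z_j|\le\ell/4$ has $|\theta_j|\le\alpha$, so it is effectively switched off.

If $a$ were frozen, as in Zhou and Ge (2023), then $v$ would be a multiple of $z$. We would have $\beta_j=\psi(z_j)$ for an increasing bijection $\psi$, with $z$ in the row space of $X$. This is the optimality condition for the convex regularizer $\sum_j\int_0^{\beta_j}\psi^{-1}$. The residuals that switch on the signal coordinates would be stored in $v$ permanently, and they would bias the final fit.

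With a trainable gate, $v$ integrates the residual against the rapidly growing weight $a$. It therefore forgets the early residuals and stores only the noise.

**Stages of training.**

- In Stage 1, the gate is almost closed, and $\theta$ approaches $b$.
- In Stage 2, the residual starts near $\bar\sigma e$. The gate grows at rate about $\rho\approx MB_\xi$, while false coordinates of $\theta$ grow at rate $O(B_\xi)$. So the gate opens first, and $h$ absorbs the residual.

Both rates in Stage 2 are proportional to $\sigma/\sqrt n$. This is why $\mu$ needs to depend only on $d$.

## 5 Proof Sketch

We describe the two stages and then the lower bound. Lemmas 6–8 assume Assumption 1 and (P1)–(P5).

### 5.1 Stage 1: Learning the Signal

**Lemma 6 (Stage 1).** *Let $T_1=\ell/(8\rho)$. Outside an event of probability $1/d$, we have $a\le\alpha^{1/2}$ and $\max_{j\notin S}|z_j|\le\ell/8$ throughout $[0,T_1]$, and*
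$$\|\theta(T_1)-b\|\le C\|b_{\mathcal W}\|+C\rho\sqrt s\,(\delta+1/\ell)\le C\rho\sqrt s .$$

We first study the flow restricted to $S$. On each time interval $[t,2t]$ we compare it with $s$ decoupled scalar flows. This bounds both its error and the length $\int\|r\|$ of its path. The length controls the gate. It also controls the false coordinates, because their columns are independent of the restricted flow. The proof is in Appendix B.

### 5.2 Stage 2: Memorizing the Noise

Let $q=Ah$ be the output of the skip connection on the training data, and let $W=\|r\|+\|q\|$.

**Lemma 7 (Almost monotone quantity).** *We have $\frac d{dt}\|r\|\le-\frac12\gamma^2a^2\|r\|$. Whenever $q\ne0$,*
$$\dot W\le4\epsilon\,\|\hat q-\hat r\|\cdot\Big(-\frac d{dt}\|r\|\Big).$$

The vector $r+q$ is the residual of $\theta$ alone. Its component along $e$ stays close to $\bar\sigma$ as long as few false coordinates are switched on. If $W$ also stays close to $\bar\sigma$, then $r$ and $q$ both point nearly along $e$. This in turn makes the bound in Lemma 7 small and keeps most false coordinates off. Appendix C closes this loop by a continuity argument.

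**Lemma 8 (Stage 2).** *Suppose the conclusions of Lemma 6 hold, and let $\mathcal E=\|A(\theta(T_1)-b)\|+\epsilon\bar\sigma$ and $T_2=32\ell/\rho$. For all $t\ge T_1$,*
$$\|\theta-b\|\le C\mathcal E,\qquad\|q\|\le2\bar\sigma,\qquad\|r\|\le2\bar\sigma\min\{1,e^{-\rho(t-T_2)/16}\}.$$

### 5.3 The Lower Bound

Fix $\xi$. Say that $R$ *succeeds at $\beta$* if the minimizers of $R$ on $\{x:Xx=X\beta+\xi\}$ exist and all lie within distance $\varepsilon$ of $\beta$.

**Lemma 9 (Counting).** *Let $n<d$, $\xi\ne0$ and $k\ge1$. Let $\mathcal G\subset\mathbb R^d$ be a finite set of vectors of norm $\kappa$ with pairwise inner products at most $\kappa^2/2$, and let $0<\varepsilon\le c\kappa$. Suppose a convex regularizer succeeds at each $\beta\in\mathcal G$ with probability at least $e^{-k}$ over $X$. Then*
$$\log|\mathcal G|\le C\big(k+n^2\varepsilon^2/\|\xi\|^2\big).$$

To succeed at $\beta$, a sublevel set of $R$ must be wide enough near $\beta$ to fit the noise. Take the target that needs the highest level. That sublevel set is wide near every target, so by convexity it stays wide when we move slightly toward the others. If there are many others, the freedom to choose among them produces a second interpolator. It is farther away and has no larger value of $R$, which contradicts success. The proof is in Appendix D.

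## 6 Conclusion

One trainable gate lets gradient flow interpolate noisy data, up to constants, as accurately as if the support were known. No convex regularizer can do this. Thus convex implicit bias cannot account for all benign overfitting, even for a two-layer linear network on Gaussian data. We have not optimized constants, and we do not know whether the factor $\Lambda$ in the sample size can be removed. The proof of Lemma 7 uses nothing about the other branch except that it is trained by gradient flow, so the lemma may be useful for other architectures.

## A Preliminary

### A.1 Gaussian tools

The first three facts are in Vershynin (2018). The fourth is Gordon's inequality in the form given by Thrampoulidis et al. (2015). Here $g,g'$ are independent standard Gaussian vectors.

- **Concentration.** If $f$ is $K$-Lipschitz, then $\Pr(f(g)-\mathbb Ef\ge Kt)\le e^{-t^2/2}$. For $N$ such functions, $\mathbb E\max_i(f_i-\mathbb Ef_i)\le K\sqrt{2\log N}$.
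- **Singular values.** If $G$ is an $N\times k$ standard Gaussian matrix and $k+t\le N$, then $\|G^\top G/N-I\|\le C\sqrt{(k+t)/N}$ with probability at least $1-2e^{-t}$.
- **Sudakov.** If $x_1,\dots,x_N$ have pairwise distances at least $\kappa$, then $\mathbb E\max_i\langle g,x_i\rangle\ge c\kappa\sqrt{\log N}$.
- **Gordon.** For compact $H\subset\mathbb R^d$ and fixed $\xi$,
$$\Pr\Big(\min_{\|p\|=1}\max_{x\in H}\langle p,Xx-\xi\rangle<0\Big)\le2\Pr\Big(\min_{\|p\|=1}\max_{x\in H}\big[\langle g,x\rangle+\langle p,\|x\|g'-\xi\rangle\big]\le0\Big).$$

*Proof of Lemma 2.* Apply the singular value bound to $X^\top$ with $t=n$ to get (P1), and to $X_S$ with $t=\tau$ to get (P3). For (P2), take $t=2m\log d$ and a union bound over supports. Given $X_S$, the vector $(b-\beta^*)_S$ has law $N(0,\sigma^2(A_S^\top A_S)^{-1}/n)$, and $n\bar\sigma^2/\sigma^2\sim\chi^2_{n-s}$. This gives (P4). Finally, $A_j^\top e$ is zero for $j\in S$, and is $N(0,1/n)$ for $j\notin S$ because $e$ depends only on $(X_S,\xi)$. This gives (P5). ∎

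**Conventions.** By the choice of $C_0$, the numbers $\epsilon$, $\delta$ and $\gamma\sqrt{s\Lambda}$ are below any absolute constant that we need. Also $MB_\xi/2\le\rho\le2MB_\xi$. The quantities $d$, $\|b\|$, $\bar\sigma^{\pm1}$, $\gamma^{-1}$, $\epsilon^{-1}$ and $T_1^{\pm1}$ are bounded by fixed polynomials in $D$ and $\ell$. Every such polynomial appearing below is at most $\alpha^{-0.01}$.

### A.2 Convex gradient flows

The next lemma is classical (Brezis, 1973).

**Lemma A.1.** *Let $\Phi$ be smooth and convex on a Euclidean space, and let $\dot x=-\nabla\Phi(x)$.*

1. *$\|\nabla\Phi(x(t))\|$ is nonincreasing.*
2. *If $\dot{\tilde x}=-\nabla\Phi(\tilde x)+f$ and $\tilde x(0)=x(0)$, then $\|\tilde x(t)-x(t)\|\le\int_0^t\|f\|$.*
3. *For every $x'$, $\ \|\nabla\Phi(x(t))\|\le\|\nabla\Phi(x')\|+\|x(0)-x'\|/t$.*

*Proof.* Parts 1 and 2 follow from monotonicity of $\nabla\Phi$. For part 3, differentiation shows that
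$$t^2\|\nabla\Phi(x)\|^2+2t(\Phi(x)-\Phi(x'))+\|x-x'\|^2$$
is nonincreasing. By convexity, its last two terms sum to at least $-t^2\|\nabla\Phi(x')\|^2$. ∎

## B Proof for Stage 1

### B.1 The flow restricted to the support

**Lemma B.1.** *Let $\dot x=p-\varphi(x)$ on $\mathbb R$, with $|p|\le1/\alpha$. From any starting point,*
$$|\varphi(x(t))-p|\le|p|\,\mathbf 1\{|p|\le12\ell/t\}+1/t .$$

*Proof.* By symmetry assume $p\ge0$. The function $\vartheta=\varphi(x)$ satisfies $\dot\vartheta=\varphi'(x)(p-\vartheta)$, and $\varphi'\ge4|\varphi|$. The distance $k$ from $\vartheta$ to $[0,p]$ therefore obeys $\dot k\le-4k^2$ while it is positive. Hence $k(t)\le1/(4t)$. This proves the claim if $p\le12\ell/t$ or $\vartheta(0)\ge p$.

Otherwise $\vartheta$ increases, and $\vartheta(t/3)\ge-3/(4t)\ge-p$. From then on $|x|\le\ell$, because $\varphi(\ell)\ge p$. While $\vartheta\le p/2$ we have $\dot x\ge p/2$, so $\vartheta$ reaches $p/2$ within a further time $4\ell/p<t/3$. After that $\varphi'\ge2p$, and so $p-\vartheta(t)\le pe^{-2pt/3}\le1/t$. ∎

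Define the restricted flow by $\nu^\circ(0)=0$ and
$$\dot\nu^\circ=r^\circ:=y/\sqrt n-A_S\varphi(A_S^\top\nu^\circ).$$
It is the gradient flow of a convex function on $\mathbb R^n$, and it depends only on $(X_S,\xi)$. Let $z^\circ=A_S^\top\nu^\circ$ and $\Delta(t)=\|b_S-\varphi(z^\circ(t))\|$.

**Lemma B.2.** *We have $\Delta(t)\le2\|b\|$ for all $t$, and*
$$\Delta(T_1)\le C\|b_{\mathcal W}\|+C\rho\sqrt s\,(\delta+1/\ell),\qquad\int_0^{T_1}\|r^\circ\|\le\frac{\ell}{7\gamma}.$$

*Proof.* With $\Sigma=A_S^\top A_S$, we have $\dot z^\circ=\Sigma(b_S-\varphi(z^\circ))$. This is a convex gradient flow for the inner product $x^\top\Sigma^{-1}x'$, whose norm is within a factor $1+\delta$ of the standard one. Part 1 of Lemma A.1 gives $\Delta\le2\|b\|$. Part 3, with $x'=\varphi^{-1}(b_S)$, gives
$$\Delta(t)\le C\ell\sqrt s/t. \tag{6}$$

*A recursion.* Let $E(t)^2=\sum_jb_j^2\,\mathbf 1\{|b_j|\le24\ell/t\}$. We claim that
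$$\Delta(2t)\le C\delta\,\Delta(t)+CE(t)+C\sqrt s/t. \tag{7}$$
Run the decoupled flow $\dot{\tilde z}=b_S-\varphi(\tilde z)$ on $[t,3t/2]$, starting from $z^\circ(t)$. Its speed is at most $\Delta(t)$. So it solves the equation of $z^\circ$ with a forcing term of norm at most $\delta\Delta(t)$. Part 2 of Lemma A.1 gives
$$\|\tilde z(3t/2)-z^\circ(3t/2)\|\le C\delta t\Delta(t).$$
Lemma B.1 gives $\|b_S-\varphi(\tilde z(3t/2))\|\le E(t)+2\sqrt s/t$. Now part 3 on $[3t/2,2t]$, with $x'=\tilde z(3t/2)$, proves (7).

*The error.* Entries counted in $E(T_1/2)$ have $|b_j|\le384\rho$, so by (P4) they are weak. Apply (7) and (6) at $t=T_1/2$ to get the bound on $\Delta(T_1)$.

*The length.* Weak entries have $|b_j|\le C\rho$, so they contribute at most $CT_1\rho\sqrt s\le C\ell\sqrt s$ to $\int_0^{T_1}E$. Split the other entries into at most $\Lambda$ groups, where group $i$ has $s_i$ entries with $|\beta_j^*|\in[2^i,2^{i+1})$. These entries have $|b_j|\in[2^{i-1},2^{i+2}]$, and they are counted only while $t\le48\ell/2^i$. So group $i$ contributes at most $C\ell\sqrt{s_i}$. By Cauchy–Schwarz, $\int_0^{T_1}E\le C\ell\sqrt{s\Lambda}$.

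Integrating (7) over $[\alpha,T_1/2]$ gives
$$\int_0^{T_1}\Delta\le4\alpha\|b\|+C\delta\int_0^{T_1}\Delta+C\ell\sqrt{s\Lambda}+C\sqrt s\log(T_1/\alpha).$$
Since $C\delta\le1/2$ and $\log(T_1/\alpha)\le2\ell$, we get $\int_0^{T_1}\Delta\le C\ell\sqrt{s\Lambda}$. The claim follows because $\|r^\circ\|\le\bar\sigma+2\Delta$, $\ \bar\sigma T_1=\ell/(8\gamma)$, and $\gamma\sqrt{s\Lambda}$ is small. ∎

### B.2 Proof of Lemma 6

Condition on $(X_S,\xi)$, which determines $T_1$ and $J=\int_0^{T_1}\|r^\circ\|$. For $j\notin S$, the variable $\int_0^{T_1}|A_j^\top r^\circ|$ is a function of the Gaussian column $X_j$. Its mean and Lipschitz constant are at most $J/\sqrt n$. Outside an event of probability $1/d$, all these variables are therefore at most $3J\sqrt{\log(d)/n}$. By Lemma B.2,
$$|A_j^\top\nu^\circ(t)|\le\ell/M\qquad(j\notin S,\ t\le T_1). \tag{8}$$

Let $t^*\le T_1$ be maximal such that $a\le\alpha^{1/2}$ and $\max_{j\notin S}|z_j|\le\ell/4$ on $[0,t^*]$. On this interval, $\nu$ solves the equation of $\nu^\circ$ with the forcing term $-q-A_{S^c}\theta_{S^c}$, whose norm is at most $2\gamma\alpha+2d\alpha$. Lemma A.1 gives $\|\nu-\nu^\circ\|\le\alpha^{0.8}$.

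For $|x'|\le1$ we have $|\varphi(x+x')-\varphi(x)|\le C|x'|(1+|\varphi(x)|)$. Hence $\|\theta_S-\varphi(z^\circ)\|$ and $\|r-r^\circ\|$ are at most $\alpha^{0.7}$, and $\int_0^{t^*}\|r\|\le\ell/(6\gamma)$.

By (P1) and $\|v\|\le a$, we have $\dot a\le2\gamma a\|r\|$. So $a\le\alpha e^{\ell/3}=\alpha^{2/3}$. By (8), $|z_j|\le\ell/M+1\le\ell/8$ for $j\notin S$. Both conditions defining $t^*$ hold strictly, so $t^*=T_1$. The error bound follows from Lemma B.2 and $\|b_{\mathcal W}\|\le C\rho\sqrt s$. ∎

## C Proof for Stage 2

### C.1 Proof of Lemma 7

From (2) and (5),
$$\dot q=\mu^2\big(a^2AA^\top r+\langle Av,r\rangle Av\big),\qquad\dot r=-\dot q-A\,\mathrm{diag}(\varphi'(z))A^\top r .$$
The residual never vanishes in finite time, since points with $r=0$ are stationary. The matrix $A\,\mathrm{diag}(\varphi')A^\top$ is positive semidefinite, so (P1) gives
$$\tfrac d{dt}\|r\|\le-\langle\hat r,\dot q\rangle\le-\tfrac12\gamma^2a^2\|r\|.$$

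Let $\chi=\langle\hat q,\hat r\rangle$. We have $Av=\|Av\|\hat q$ and $\mu^2\|Av\|^2\le(1+\epsilon)\gamma^2a^2$. Therefore
$$\begin{aligned}\dot W\le\langle\hat q-\hat r,\dot q\rangle&=\mu^2\|r\|\Big(a^2\langle\hat q-\hat r,AA^\top\hat r\rangle+\|Av\|^2\chi(1-\chi)\Big)\\&\le\gamma^2a^2\|r\|\Big(-(1-\chi)+\epsilon\|\hat q-\hat r\|+(1+\epsilon)(1-\chi)\Big).\end{aligned}$$
Since $1-\chi=\frac12\|\hat q-\hat r\|^2\le\|\hat q-\hat r\|$, this is at most $2\epsilon\gamma^2a^2\|r\|\,\|\hat q-\hat r\|$. Combining it with the first claim finishes the proof. ∎

### C.2 Proof of Lemma 8

Let $\Gamma=10^4\mathcal E^2/\bar\sigma$. Lemma 6 gives $\mathcal E/\bar\sigma\le C\gamma\sqrt s+\epsilon$, so $\Gamma\le\bar\sigma/8$. We use the identity
$$r+q=\bar\sigma e+A(b-\theta) \tag{9}$$
and maintain the inductive hypothesis
$$W\le\bar\sigma+\Gamma,\qquad\langle r+q,e\rangle\ge\bar\sigma-\Gamma. \tag{H}$$

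On $[0,T_1]$, both $\|q\|$ and $|\langle A\theta,e\rangle|$ are at most $d\alpha$. Also $\langle Ab,e\rangle=0$. So by (9), (H) holds at $T_1$ with $\Gamma/10^4$ in place of $\Gamma$.

Suppose (H) holds on $[T_1,t^*]$. We show that it holds there with $\Gamma/2$ in place of $\Gamma$. By continuity it then holds for all $t\ge T_1$, and the estimates below prove the lemma. First note that (H) implies
$$\|r\|\,\|\hat r-e\|^2+\|q\|\,\|\hat q-e\|^2=2\big(W-\langle r+q,e\rangle\big)\le4\Gamma. \tag{10}$$

*Step 1: the gate opens.* Since $v$ lies in the row space of $A$, (P1) gives
$$\tfrac12\gamma\|v\|^2\le\|q\|\le2\gamma a^2. \tag{11}$$
As $\|q\|\le W\le2\bar\sigma$, this implies $a<1/(2\alpha)$.

While $\|r\|\ge\bar\sigma/2$, (10) gives $\langle r,e\rangle\ge\|r\|-2\Gamma\ge\bar\sigma/4$. The bound $\langle r,e\rangle\ge\bar\sigma/4$ also holds on $[0,T_1]$, by (9). During this whole period, (5) and (P1) give
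$$a\ge\frac{\alpha+\|v\|}2\ge\frac\alpha2+\frac\gamma4\int_0^ta\langle r,e\rangle\ge\frac\alpha2+\frac\rho{16}\int_0^ta .$$
Thus $a\ge\frac\alpha2e^{\rho t/16}$, and the period cannot last until $T_2$.

Once $\|r\|\le\bar\sigma/2$, (H) gives $\|q\|\ge\bar\sigma/4$, and (11) gives $\gamma^2a^2\ge\rho/8$. Lemma 7 now yields the stated decay of $\|r\|$. In particular,
$$\int_{T_1}^{t^*}\|r\|\le\frac{C\ell}\gamma,\qquad\int_{T_1}^{t^*}\sqrt{\|r\|}\le\frac{C\ell\sqrt{\bar\sigma}}\rho. \tag{12}$$

*Step 2: few false coordinates switch on.* For $t\in[T_1,t^*]$, write
$$\nu(t)=\nu(T_1)+e\int_{T_1}^t\|r\|+\nu',\qquad\nu'=\int_{T_1}^t\|r\|(\hat r-e).$$
By (10) and (12), $\|\nu'\|\le C\ell\mathcal E/\rho$. For $j\notin S$, the first term contributes at most $\ell/8$ to $|z_j|$. By (P5) and (12), the second contributes at most $C\ell/M\le\ell/16$.

Let $F=\{j\notin S:|z_j(t)|>\ell/4\}$. Each $j\in F$ must have $|A_j^\top\nu'|\ge\ell/16$. By (P2), every subset of $F$ of size at most $m$ then has size at most
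$$512\|\nu'\|^2/\ell^2\le C\mathcal E^2/\rho^2\le C/\gamma^2\le m/2,$$
where the last step uses that $M$ is large. Hence $F$ itself satisfies these bounds.

*Step 3: the signal is preserved.* By (9) and (H),
$$\|A(b-\theta)\|^2\le(\bar\sigma+\Gamma)^2-2\bar\sigma(\bar\sigma-\Gamma)+\bar\sigma^2\le5\bar\sigma\Gamma .$$
Outside $S\cup F$ the entries of $\theta$ are at most $\alpha$ in absolute value. So (P2) gives $\|\theta-b\|\le C\mathcal E$. By (P5) and $A_S^\top e=0$,
$$\bar\sigma-\langle r+q,e\rangle=\langle A\theta,e\rangle\le\frac{3\gamma}M\big(\sqrt{|F|}\,\|\theta-b\|+d\alpha\big)\le\frac{C\mathcal E^2}{M\bar\sigma}\le\frac\Gamma2 .$$

*Step 4: $W$ stays small.* We integrate Lemma 7 in the strictly decreasing variable $x=\|r\|\in(0,\bar\sigma+\Gamma]$. At almost every time with $q=0$ we have $\dot W\le0$, so these times can be ignored.

For $x\ge\bar\sigma-\Gamma$, use $\|\hat q-\hat r\|\le2$. For smaller $x$, (H) gives $\|q\|\ge\bar\sigma-\Gamma-x$, and so (10) gives
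$$\|\hat q-\hat r\|\le2\sqrt\Gamma\big(x^{-1/2}+(\bar\sigma-\Gamma-x)^{-1/2}\big).$$
Using $\epsilon\le0.01$ and $\epsilon\le\mathcal E/\bar\sigma$, we obtain
$$W(t)-W(T_1)\le4\epsilon\big(4\Gamma+8\sqrt{\Gamma\bar\sigma}\big)=16\epsilon\Gamma+3200\epsilon\mathcal E\le0.48\,\Gamma .$$
Thus $W\le\bar\sigma+\Gamma/2$. Together with Step 3, this closes the induction. ∎

## D Proof of the Counting Lemma

We may assume $N:=|\mathcal G|-1\ge2$. For compact $H$, let $\omega(H)=\mathbb E\max_{x\in H}\langle g,x\rangle$, with $\omega(\emptyset)=-\infty$. Define
$$H_\beta(t)=\{x:\|x\|\le\varepsilon,\ R(\beta+x)\le t\},\qquad\omega_0=\|\xi\|-3\varepsilon\sqrt k .$$
These sets are compact, convex and increasing in $t$.

*Step 1: a critical level for each target.* If $Xx=\xi$, then $\langle X^\top\hat\xi,x\rangle=\|\xi\|$, and $X^\top\hat\xi$ is standard Gaussian. By concentration,
$$\omega(H_\beta(t))<\omega_0\quad\Longrightarrow\quad\Pr\big(\xi\in XH_\beta(t)\big)\le e^{-9k/2}\le e^{-k}/4. \tag{13}$$
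Let $t_\beta=\inf\{t:\omega(H_\beta(t))\ge\omega_0\}$. Since $n<d$, the set of interpolators is unbounded, so success forces the minimum value of $R$ to be finite. Letting $t\to\infty$ in (13) therefore shows $t_\beta<\infty$. Also $t_\beta>-\infty$, because $R$ is bounded below on compact sets. Finally, $H_\beta(t_\beta)=\bigcap_{t>t_\beta}H_\beta(t)$, so dominated convergence gives $\omega(H_\beta(t_\beta))\ge\omega_0$.

Choose $\beta'\in\mathcal G$ with the largest critical level, and call this level $t'$. Write $H_\beta=H_\beta(t')$. Then $\omega(H_\beta)\ge\omega_0$ for every $\beta\in\mathcal G$.

*Step 2: a wider set away from $\beta'$.* Let $p=5\varepsilon/\kappa\le1$ and
$$H=(1-p)H_{\beta'}+p\,\mathrm{conv}\bigcup_{\beta\in\mathcal G\setminus\{\beta'\}}(\beta-\beta'+H_\beta).$$
By convexity, $R(\beta'+x)\le t'$ for all $x\in H$. Every $x\in H$ also satisfies
$$\varepsilon<p\kappa/2-\varepsilon\le\langle x,-\beta'/\kappa\rangle\le\|x\|\le\varepsilon+2p\kappa=11\varepsilon .$$
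The points of $\mathcal G$ are $\kappa$-separated, and the support functions of the sets $H_\beta$ are $\varepsilon$-Lipschitz. Sudakov's inequality and concentration give
$$\omega(H)\ge\omega_0+p\big(c\kappa\sqrt{\log N}-\varepsilon\sqrt{2\log N}\big)\ge\omega_0+c\varepsilon\sqrt{\log N},$$
since $\varepsilon/\kappa$ is small.

*Step 3: this set contains an interpolator.* The set $XH$ is compact and convex. So $\xi\notin XH$ is exactly the event on the left of Gordon's inequality. The min–max on the right is at least
$$\max_{x\in H}\langle g,x\rangle-\max\{\|\xi\|,\ \|11\varepsilon g'-\xi\|\}.$$
We have $\mathbb E\|11\varepsilon g'-\xi\|\le(\|\xi\|^2+121n\varepsilon^2)^{1/2}\le\|\xi\|+61n\varepsilon^2/\|\xi\|$. By concentration, with probability at least $1-e^{-k}/8$ the last display is at least
$$\varepsilon\big(c\sqrt{\log N}-C\sqrt k-61n\varepsilon/\|\xi\|\big).$$
If the conclusion of Lemma 9 fails, this is positive. Then $\Pr(\xi\notin XH)\le e^{-k}/4$.

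By (13) with $t\uparrow t'$, the probability that some interpolator within $\varepsilon$ of $\beta'$ has $R<t'$ is also at most $e^{-k}/4$. So with positive probability, $R$ succeeds at $\beta'$, its minimum over interpolators is at least $t'$, and $Xx=\xi$ for some $x\in H$. Then $\beta'+x$ is a minimizer at distance more than $\varepsilon$ from $\beta'$. This contradiction proves Lemma 9. ∎

## E Proof of the Main Results

*Proof of Theorem 3.* Work on the events of Lemmas 2 and 6. By Lemma 8 and (11), $a$ is bounded and $r$ decays exponentially. This gives the bound on the training time. By (5), the parameters converge, and the limit interpolates.

Since $h$ lies in the row space of $A$, we have $\|h\|\le2\sqrt{n/d}\,\|q\|\le C\sigma\sqrt{n/d}$. Therefore
$$\|\beta^\infty-b\|\le C\mathcal E+C\sigma\sqrt{n/d}\le C\|b_{\mathcal W}\|+C\rho\sqrt s\,(\delta+1/\ell)+C\sigma\sqrt{n/d}.$$
Substituting $\rho\le2MB_\xi$ and $\ell\ge\log d$ gives (3). Then (P4) gives (4). ∎

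*Gradient descent.* Fix the data and $\alpha$. Near the limit of the flow, $\nabla L$ is Lipschitz and $a\ge\alpha/2$, so $\|\nabla L\|^2\ge\gamma^2\alpha^2L/4$. Hence gradient descent with a small step, started close enough to the limit, decreases $L$ geometrically and travels a distance at most a fixed multiple of $\sqrt L$. On bounded time intervals, gradient descent converges to the flow as the step size tends to zero. So it converges to an interpolator, and this interpolator tends to $\beta^\infty$ with the step size.

*Proof of Theorem 4.* Condition on $\xi$ with $\|\xi\|^2\ge\sigma^2n/2$, an event of probability at least $1-e^{-cn}$. Let $K=s\log(d/s)$.

A random $s$-set meets a fixed one in more than $s/2$ points with probability at most $2^s(s/d)^{s/2}\le e^{-K/4}$. Greedy selection therefore gives a family $\mathcal F$ of at least $e^{K/4}$ supports with pairwise intersections of size at most $s/2$.

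Take $k=cK\ge1$ and $\varepsilon^2=c\min\{\sigma^2K/n,\|\beta^*\|^2\}$, with $c$ small. By Lemma 9, at most $e^{K/8}$ members of $\mathcal F$ have success probability $e^{-k}$ or more. The same holds for every image of $\mathcal F$ under a permutation of coordinates. Averaging over permutations, the success probability for uniform $S$ is at most $e^{-K/8}+e^{-k}\le2e^{-cK}$. This proves the claim for $\mathcal I_R$.

For $\mathcal P_R$, we use the junk-feature device of Zhou et al. (2020). Append $N$ independent Gaussian columns $X'$, on which the target is zero, and let $\widetilde R(\beta,x)=R(\beta)+N\|x\|^2$. Lemma 9 does not depend on the dimension, so $\widetilde R$ also succeeds with probability at most $2e^{-cK}$. Minimizing over $x$ subject to interpolation leaves the objective
$$R(\beta)+(y-X\beta)^\top(X'X'^\top/N)^{-1}(y-X\beta).$$
As $N\to\infty$, its second term converges almost surely to $\|y-X\beta\|^2$, uniformly on bounded sets.

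Suppose $\mathcal P_R$ has error at most $\varepsilon/2$. By lower semicontinuity, the minimum of the limiting objective on the sphere of radius $3\varepsilon/4$ around $\beta^*$ strictly exceeds its global minimum. By convexity, for all large $N$ the minimizers of the displayed objective exist and lie inside this sphere. The corresponding vectors $x$ tend to zero uniformly. So $\widetilde R$ succeeds for all large $N$. By Fatou's lemma, $\mathcal P_R$ has error at most $\varepsilon/2$ with probability at most $2e^{-cK}$. ∎

*Proof of Corollary 5.* In all three cases $\Lambda=1$, no entry is weak, $d/s\to\infty$, and Assumption 1 holds for large $n$. The upper bounds follow from (3) in case 1 and from (4) in cases 2 and 3. The lower bounds follow from Theorem 4, where $s\log(d/s)=\Omega(n)$ in cases 2 and 3. ∎
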